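# Leverage Determines the Price of Conditional Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical prediction interval for linear regression covers at every test point, but it relies on Gaussian noise. Conformal intervals need no noise model, but they cover only on average over the test point. We determine how much width it costs to have both properties when the dimension is proportional to the sample size. Consider prediction sets that cover with probability at least $1-\alpha$, at a fixed design and test point, for every i.i.d. noise law, with no moment conditions. For delocalized designs we prove that their least excess expected width under Gaussian noise is $n^{-\kappa+o(1)}$. The exponent $\kappa$ is an explicit function of two numbers: the leverage that the test point would have in the design, and the smallest training leverage. If the first is at least the second, then $\kappa=1$, and dropping normality costs essentially no more than estimating the variance. Otherwise $\kappa<1$, and $\kappa$ tends to zero with the test leverage. The expensive points are therefore the central ones. The lower bound holds for all prediction sets, and an explicit interval built from leave-one-out residuals attains it.

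## 1 Introduction

In a Gaussian linear model, Student's interval has half-width proportional to $\sqrt{1+h}$, where $h$ is the leverage of the test point. It covers with probability exactly $1-\alpha$ for every design and every test point. Conformal prediction (Vovk et al., 2005) removes the Gaussian assumption, but its guarantee is an average over test points. Without some model, this loss cannot be repaired (Vovk, 2012; Barber et al., 2021).

Fadnavis (2026) proposed to weight conformal scores by a function of leverage, aiming at conditional coverage and the classical width together. The conditional results there concern fixed dimension $p$, or Gaussian designs with $p/n$ constant. In both cases the leverages of typical points are asymptotically equal. When leverages differ by a constant, the *shape* of the prediction error changes with $h$, and no weight function can follow it (Remark 3.6). One must then ask what any method can achieve.

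We keep the linear model with i.i.d. noise, drop every assumption on the noise law, and require coverage at the given design and test point. The **price** of this guarantee is the least extra width it forces when the noise is in fact Gaussian. We find the exponent of the price and show that leverage alone determines it.

**Contributions.**

1. **Exact exponent (Theorem 3.2).** The price is $n^{-\kappa+o(1)}$, with a phase transition at the smallest training leverage.
2. **Lower bound (Theorem 3.3).** No prediction set does better, whatever its center or shape. The bound also holds for approximately valid sets.
3. **Attainment (Theorem 3.4).** An explicit interval attains the exponent. For large $n$ it has coverage at least $1-\alpha$ under every noise law. Under light-tailed noise it is asymptotically no wider than the oracle least squares interval.
4. **Random designs (Proposition 3.5).** For elliptical designs with any limit of $p/n$ in $(0,1)$, the price at a fresh test point is $n^{-1+o(1)}$. At the midpoint of two fresh points it can exceed $n^{-1/2}$.

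### 1.1 Related Work

**Conformal prediction.** Tibshirani et al. (2026) contrast the conditional validity of Student's interval with its impossibility for general i.i.d. data. Our model lies between these two. Our criterion, validity in a large model and width in the Gaussian one, follows Burnaev and Vovk (2014), who studied marginal validity in fixed dimension.

**Regression with unknown noise.** Stine (1985), Olive (2007) and Zhang and Politis (2020) give asymptotically valid intervals in low dimension. In proportional dimension, Steinberger and Leeb (2023) and Gibbs and Candès (2025) condition on the training set but average over the test point. Bickel and Freedman (1983) showed that residuals misrepresent the noise in this regime. El Karoui and Purdom (2018) describe leave-one-out residuals as noise plus a Gaussian term and propose deconvolving them; we start from that description. The permutation tests of Lei and Bickel (2021), Wen et al. (2022) and Guan (2024) have finite-sample guarantees for fixed designs, but need $n>2p$ or more for generic designs. None of these works determines the optimal excess width at a fixed test point.

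**Deconvolution.** Gaussian deconvolution has logarithmic rates (Fan, 1991), which become polynomial when the target is itself Gaussian-smoothed; see Kim and Sen (2026). Wager (2015) studies the problem near a Gaussian law through Hermite polynomials. We borrow from Polyanskiy and Wu (2021) the use of dilated Hermite functions as bounded perturbations of a Gaussian. Our two-point lemma is in the spirit of Brown and Low (1996). One-sided approximation at quadrature nodes is classical (Bojanic and DeVore, 1966), and conditioning on a frequency-dependent block of variables is familiar from Berry–Esseen theory (van Zwet, 1984).

## 2 Leverage-Deconvolved Prediction Intervals

**Setup.** Let $Y_i=x_i^\top\beta+\varepsilon_i$ for $i=0,\dots,n$, where the $\varepsilon_i$ are i.i.d. with unknown law $F$. The $x_i\in\mathbb R^p$ are fixed and have first coordinate $1$. We observe $Y=(Y_1,\dots,Y_n)$ and predict $Y_0$. The training design $\mathbf X$ has rank $p$, hat matrix $\mathbf H$ and leverages $h_i=H_{ii}<1$. Put
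$$a=\mathbf X(\mathbf X^\top\mathbf X)^{-1}x_0,\qquad h=\|a\|^2,\qquad \tilde h=\frac h{1+h},\qquad \gamma=\min_i h_i .$$
Here $\tilde h$ is the leverage that $x_0$ would have if it were appended to the design.

Let $\hat\beta$ be the least squares estimator and $e=(\mathbf I-\mathbf H)Y$. The prediction error and the leave-one-out residuals are
$$W=Y_0-x_0^\top\hat\beta=\varepsilon_0-\sum_{j=1}^n a_j\varepsilon_j,\qquad r_i=\frac{e_i}{1-h_i}=\varepsilon_i+\sum_{j\ne i}b_{ij}\varepsilon_j,$$
where $b_{ij}=-H_{ij}/(1-h_i)$. The coefficients satisfy
$$\sum_j a_j=1,\qquad \sum_{j\ne i}b_{ij}=-1,\qquad \sum_{j\ne i}b_{ij}a_j=-a_i,\qquad \sum_{j\ne i}b_{ij}^2=\ell_i:=\frac{h_i}{1-h_i}. \tag{1}$$
In particular, $W$ and the $r_i$ do not depend on the location of $F$.

We write $Z$ for an independent standard normal variable and $\varphi_s$ for the $N(0,s)$ density. Set $\varphi=\varphi_1$, $g=\varphi_{1+h}$ and $z=z_{1-\alpha/2}\sqrt{1+h}$, with $\alpha\in(0,1)$ fixed.

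**Definition 2.1 (Conditional validity).** A possibly randomized prediction set $\mathcal C$ is *conditionally valid* if $\mathbb P_{\beta,F}(Y_0\in\mathcal C)\ge1-\alpha$ for every $\beta$ and every law $F$ on $\mathbb R$.

**Definition 2.2 (Price).** The *excess width* of $\mathcal C$ is
$$\mathcal E(\mathcal C)=\sup_{\beta,\sigma}\ \sigma^{-1}\,\mathbb E_{\beta,N(0,\sigma^2)}|\mathcal C|-2z,$$
where $|\cdot|$ is Lebesgue measure. The *price* $\Pi_n$ is the infimum of $\mathcal E(\mathcal C)$ over conditionally valid sets.

**Equalizing leverage.** For standardized noise, $r_i$ is close in law to $\varepsilon+\sqrt{\ell_i}Z$, and $W$ is close to $\varepsilon+\sqrt hZ$. We first bring the residuals to a common level. Given a small $\delta>0$, let
$$\bar\gamma=\max(\gamma,\tilde h)+\delta,\qquad \ell=\frac{\bar\gamma}{1-\bar\gamma},\qquad I=\{i:h_i\le\bar\gamma\}.$$
For a function $U$ on $\mathbb R$, define
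$$\hat\sigma^2=\frac1{|I|}\sum_{i\in I}\frac{r_i^2}{1+\ell_i},\qquad \mathsf AU=\frac1{|I|}\sum_{i\in I}(U*\varphi_{\ell-\ell_i})(r_i/\hat\sigma),$$
with $\mathsf AU=0$ if $\hat\sigma=0$. Thus $\mathsf AU$ estimates $\mathbb EU(\varepsilon+\sqrt\ell Z)$.

**Bracketing.** Lemma A.4 constructs explicit functions $\psi_w^\pm$, for $|w|\le z$, such that
$$\psi_w^-*\varphi_\ell(x)\le\varphi_h(w-x)\le\psi_w^+*\varphi_\ell(x)\qquad\text{for all }x. \tag{2}$$
So $\mathsf A\psi_w^-$ and $\mathsf A\psi_w^+$ estimate a lower and an upper bound for the density of $\varepsilon+\sqrt hZ$ at $w$, whatever the noise law.

Let $\{J_t\}$ be the family consisting of the functions $\psi_w^\pm-g(w)$ and the function $r\mapsto r^3$. The symbol $\int\cdot\,dt$ means the integral over $w$, summed over both signs, plus the term for $r^3$. Define
$$J_*=-\frac1{2g(z)}\int_{-z}^z\big(\psi_w^--g(w)\big)dw,\qquad K_q(r)=\frac1\pi\int_{|\omega|\le(\log n)^{1/4}}\frac{\sin\omega q}{\omega}\,e^{(\ell-h)\omega^2/2}\cos(\omega r)\,d\omega .$$

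**Algorithm 1 (Leverage-deconvolved interval).**

1. Measure the departure from normality by $\hat D=\int\{(\mathsf AJ_t)^2+\mathsf A(J_t^2)/n\}\,dt$.
2. With $\tau=n^{-1/2+\delta}$, set $q_1=z+\tau Z+\mathsf AJ_*+n^\delta(\hat D+\tau^2)$.
3. Let $q_2$ be the smallest $q\in\{j/\log n:1\le j\le\log^2n\}$ with $\mathsf AK_q\ge1-\alpha+2/\log n$, or $\infty$ if there is none.
4. With $r_{\max}=\max_i|r_i|$, set $\hat q=\max\{\hat\sigma\min(q_1,q_2),\ r_{\max}\mathbf 1(r_{\max}>\hat\sigma\log^2n)\}$.
5. Return $[x_0^\top\hat\beta-\hat q,\ x_0^\top\hat\beta+\hat q]$.

Step 2 corrects the Gaussian half-width to first order and adds a second-order margin. Step 3 caps the width when the noise is clearly not Gaussian. Step 4 handles very heavy tails.

**Computational cost.** After the least squares fit, the algorithm needs only averages over residuals and one-dimensional integrals. The brackets are built from $O(\log n)$ Hermite functions.

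## 3 Theoretical Results

### 3.1 The Price of Conditional Coverage

We consider a sequence of designs and test points with $n\to\infty$.

**Assumption 3.1 (Delocalized design).**

- (a) The numbers $h_1,\dots,h_n$ and $\tilde h$ stay in a compact subset of $(0,1)$.
- (b) $\max_{i\ne j}|H_{ij}|+\max_j|a_j|\le n^{-1/2+o(1)}$.
- (c) For each fixed $\delta>0$, there are $n^{1-o(1)}$ indices with $h_i\le\gamma+\delta$.

Define $\kappa(\gamma,\tilde h)=1$ for $\tilde h\ge\gamma$. For $\tilde h<\gamma$, define
$$\kappa(\gamma,\tilde h)=\frac\theta{2-\theta},\qquad \theta=\frac{\operatorname{artanh}(c\tilde h)}{\operatorname{artanh}(c\gamma)},\qquad c=\frac1{\sqrt{\gamma(2-\gamma)}}. \tag{3}$$

**Theorem 3.2 (Exact exponent).** *Under Assumption 3.1,*
$$\Pi_n=n^{-\kappa(\gamma,\tilde h)+o(1)}.$$

Student's interval already has excess width of order $1/n$. So when $\tilde h\ge\gamma$, validity for all noise laws costs no more than an unknown variance, up to a factor $n^{o(1)}$. When $\tilde h<\gamma$, every residual is more blurred than the prediction error, and undoing the blur has a polynomial cost.

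The theorem follows from the next two results, in which $\kappa=\kappa(\gamma,\tilde h)$.

### 3.2 Lower Bound

**Theorem 3.3 (No method does better).** *Under Assumption 3.1, for every $\eta>0$ and all large $n$ there is a symmetric sub-Gaussian law $F_1$, with a smooth density, for which the following holds. Any prediction set with $\mathcal E(\mathcal C)\le n^{-\kappa-\eta}$ has coverage below $1-\alpha-n^{-\kappa-\eta}$ for some $\beta$ and some $F\in\{N(0,1),F_1\}$.*

*Proof sketch.* Let $\tilde h<\gamma$ and $m=(1-c\gamma)/(1+c\gamma)$. Perturb the Gaussian density by a bounded Hermite function of degree $k$. The Gaussian interval then loses coverage $\rho\approx m^{\theta k/2}$, while the whole residual vector carries $\chi^2$-information at most about $nm^k$. A method can widen regardless of the data, at cost $\rho$, or react to the data, at cost $\rho^2/(nm^k)$. The two costs agree at $\rho=n^{-\theta/(2-\theta)}$. The full proof is in Appendix A.2. ∎

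In particular, where $\kappa<1/2$, no method has both an $O(n^{-1/2})$ coverage gap and $O(n^{-1/2})$ excess width.

### 3.3 Coverage and Width of the Interval

For a centered law $F$ with variance $\sigma^2$, let $q_F(h)$ be the $(1-\alpha)$-quantile of $|\varepsilon+\sigma\sqrt hZ|$. This is the asymptotic half-width of the least squares interval of an oracle who knows $F$.

**Theorem 3.4 (Attainment).** *Under Assumption 3.1, for every $\eta>0$ there are $\delta>0$ and $n_0$ such that Algorithm 1 has the following properties.*

1. ***(Coverage.)*** *For $n\ge n_0$ it is conditionally valid.*
2. ***(Gaussian width.)*** *For $n\ge n_0$ its excess width is at most $n^{-\kappa+\eta}$.*
3. ***(Other noise laws.)*** *If $F$ is fixed, centered, nondegenerate and has an exponential moment, then $\hat q\le q_F(h)+o_P(1)$.*

The threshold $n_0$ does not depend on $\beta$ or $F$.

*Proof sketch.* We expand the coverage probability to second order, uniformly over bounded noise laws, including lattice laws. By (2), the correction $\mathsf AJ_*$ makes up at least the first-order deficit. Every remaining term is quadratic in quantities that $\hat D$ measures, so the margin absorbs it. A truncation argument extends coverage to all laws. The full proof is in Appendices A.3–A.5. ∎

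### 3.4 Random Designs

**Proposition 3.5 (Elliptical designs).** *Let $x_i=(1,\lambda_iZ_i)$ for $i=0,\dots,n$, with $Z_i$ i.i.d. $N(0,\Sigma)$, $\Sigma$ nonsingular, and $p/n\to\gamma_0\in(0,1)$. Let $\lambda_0>0$ be fixed. Let $\lambda_1,\lambda_2,\dots$ be i.i.d. and independent of the $Z_i$, with compact support whose minimum is $\lambda_->0$. Let $t$ solve $\mathbb E[t\lambda_1^2/(1+t\lambda_1^2)]=\gamma_0$. Then almost surely Assumption 3.1 holds, $h\to t\lambda_0^2$, and $\gamma/(1-\gamma)\to t\lambda_-^2$.*

The proof is in Appendix A.6. The price is therefore $n^{-1+o(1)}$ exactly when $\lambda_0\ge\lambda_-$. This includes test points drawn from the training distribution. Table 1 evaluates (3) for Gaussian designs.

**Table 1.** The exponent $\kappa$ when $\lambda_i=1$ for $i\ge1$. The column $\lambda_0^2=1/2$ is the midpoint of two fresh points.

| $p/n$ | $\lambda_0^2=1/4$ | $\lambda_0^2=1/2$ | $\lambda_0^2=3/4$ | $\lambda_0^2\ge1$ |
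|---|---|---|---|---|
| 0.1 | 0.15 | 0.35 | 0.62 | 1 |
| 0.5 | 0.22 | 0.45 | 0.70 | 1 |
| 0.9 | 0.40 | 0.64 | 0.83 | 1 |

**Remark 3.6 (Why weights do not suffice).** A fixed weight function prescribes the ratio of the half-widths at two leverages $h<h'$. The oracle ratio $q_F(h)/q_F(h')$ equals $\sqrt{(1+h)/(1+h')}$ for Gaussian $F$. It approaches $\sqrt{h/h'}$ for unit-variance laws that concentrate near zero. No single weight is right for both.

## 4 Conclusion

In proportional dimension, the classical guarantee of coverage at a given test point can be kept without any assumption on the noise law. Its price is $n^{-1+o(1)}$ down to the smallest training leverage, and polynomially larger below it.

The result assumes a correct linear model, i.i.d. noise and a delocalized design. Unlike conformal prediction, Algorithm 1 has no guarantee under misspecification. Its purpose is to prove attainability, and we have not made $n_0$ explicit or tested it numerically. The subpolynomial factors remain open, as do designs in which only a polynomially small fraction of points have nearly minimal leverage.

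# Supplementary Material

Appendix A.1 collects facts on Hermite functions. Appendix A.2 proves the lower bound, Appendices A.3–A.5 prove the upper bound, and Appendix A.6 treats random designs.

## A Proofs

Constants $C$ may depend on $\alpha$, $\delta$ and the compact set in Assumption 3.1. We write $A\prec B$, or $A=O_\prec(B)$, if for every fixed $\eta>0$ we have $|A|\le n^\eta B$ for all large $n$. A quantity is *negligible* if it decays faster than every power of $n$, and an event is negligible if its probability is. All such bounds are uniform over the noise laws and indices under consideration.

### A.1 Hermite Functions

In this subsection $\bar\gamma\ge\tilde h+\delta$ is any level bounded away from $1$. Put $\ell=\bar\gamma/(1-\bar\gamma)$, and define $c$ and $\theta$ by (3) with $\bar\gamma$ in place of $\gamma$. Let
$$m(s)=\frac{1-cs}{1+cs},\qquad m=m(\bar\gamma).$$
Then $m(\tilde h)=m^\theta$ and $m^2=(c-1)/(c+1)$.

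Let $\mathsf h_k=\mathrm{He}_k/\sqrt{k!}$ be the Hermite polynomials that are orthonormal for $\varphi$. We use three standard facts. First, $\mathsf h_{k+1}'=\sqrt{k+1}\,\mathsf h_k$. Second, $|\mathsf h_k(t)|\le e^{t^2/4}$ (Indritz, 1961). Third, locally uniformly in $t$ (Szegő, 1975, §8.22),
$$\mathsf h_k(t)=(2/\pi k)^{1/4}e^{t^2/4}\{\cos(\sqrt k\,t-k\pi/2)+o(1)\}. \tag{4}$$

Define
$$v_k(x)=\mathsf h_k(\sqrt{2c}\,x)e^{-cx^2/2},\qquad V_k(r)=(v_k*\varphi_{\bar\gamma})\big((1-\bar\gamma)r\big).$$
The $v_k$ are orthogonal in $L^2(\mathbb R)$ with squared norm $\sqrt{\pi/c}$, and $|v_k|\le1$. If $\varepsilon$ is standard normal and $R=\varepsilon+\sqrt\ell Z$, then $V_k(R)=\mathbb E[v_k(\varepsilon)\mid R]$.

**Lemma A.1 (Attenuation).**

1. *$V_k*\varphi_\ell(x)=(1+1/c)^{-1/2}m^ke^{x^2/2}v_k(x)$, and $\mathbb EV_k(R)^2\le m^k$.*
2. *$(\varphi v_k)*\varphi_h(w)=m^{\theta k/2}C_1\mathsf h_k(C_2w)e^{-C_3w^2}$, where the $C_i$ do not depend on $k$ and stay in a compact subset of $(0,\infty)$. This function is bounded in absolute value by $m^{\theta k/2}$.*

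*Proof.* Convolve the generating function $\sum_kt^kv_k(x)/\sqrt{k!}=\exp(\sqrt{2c}\,tx-t^2/2-cx^2/2)$ with $\varphi_s$ and compare coefficients. For $cs<1$ this gives
$$v_k*\varphi_s(y)=\frac{m(s)^{k/2}}{\sqrt{1+cs}}\ \mathsf h_k\Big(y\sqrt{\tfrac{2c}{1-c^2s^2}}\Big)\exp\Big(-\frac{cy^2}{2(1+cs)}\Big). \tag{5}$$

For part 1, $V_k*\varphi_\ell(x)$ is (5) at $s=\bar\gamma(2-\bar\gamma)=c^{-2}$ and $y=(1-\bar\gamma)x$. This gives the first claim. Hence
$$\mathbb EV_k(R)^2=\int v_k\,(V_k*\varphi_\ell)\,\varphi=m^k/\sqrt{2+2c}.$$

For part 2, the function equals $g(w)$ times (5) at $s=\tilde h$ and $y=(1-s)w$. By Indritz's inequality it is at most
$$m^{\theta k/2}\exp\Big\{\frac{y^2}2\Big(\frac{c^2s}{1-c^2s^2}-\frac1{1-s}\Big)\Big\}$$
in absolute value. The exponent is nonpositive because $c^2s\le1$. ∎

### A.2 Proof of Theorem 3.3

Write $\zeta=\sum_ja_j\varepsilon_j$. Subscripts $0$ and $1$ refer to the noise laws $N(0,1)$ and $F_1$.

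**Lemma A.2 (Two-point bound).** *Let $F_1$ have density $f_1\le1$. Put $d=\mathbb P_1(|W|>z)-\alpha$ and $\nu=\|(f_1-\varphi)*\varphi_h\|_\infty$. Suppose the law of $(e,\zeta)$ under $F_1$ is within $n^{-3}$, in total variation, of a law whose $\chi^2$-divergence from the law of $(e,\zeta)$ under $N(0,1)$ is at most $\chi^2$.*

*Let $n^{-3}\le u\le1$. If $\mathcal E(\mathcal C)\le u$, and $\mathcal C$ has coverage at least $1-\alpha-u$ for all $\beta$ under both laws, then*
$$d\le C\{u+\sqrt u\,(\chi+\nu)\}.$$

*Proof.* Draw $\beta$ from $N(0,T^2\mathbf I)$. Under Gaussian noise, $\hat\beta$ has some law $\pi_T$ and is independent of $e$. Take $T$ so large that, under either noise law, the joint law of $\hat\beta$ and the noise is within $n^{-3}$ in total variation of the product of $\pi_T$ and the law of the noise.

Let $A(e,w)$ be the probability that $x_0^\top\beta'+w$ lies in the set computed from the data $\mathbf X\beta'+e$, where $\beta'\sim\pi_T$. Put
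$$\Xi(e,w)=A(e,w)-\mathbf 1(|w|\le z),\qquad \Gamma(e,\zeta)=\int\Xi(e,w)f_1(w+\zeta)\,dw.$$
Under Gaussian noise, $e$ is independent of $(\varepsilon_0,\zeta)$ and $W$ has density $g$. The hypotheses therefore give
$$\mathbb E_0\int\Xi\,dw\le u,\qquad \mathbb E_0\int\Xi g\,dw\ge-2u,\qquad \mathbb E_1\Gamma\ge d-2u.$$

The function $\Xi$ has the sign of $g(z)-g(w)$. So $L(e)=\int|\Xi|\,|g(z)-g(w)|\,dw$ satisfies $\mathbb E_0L\le3u$, and also $\mathbb E_0\int\Xi g\le u$.

We have $|g(z)-g(w)|\ge\min(1,||w|-z|)/C$. Splitting the integral at distance $\min(1,\sqrt L)$ from $\pm z$ gives $\int|\Xi|\,dw\le C(\sqrt L+L)$. Since $|\Gamma|\le\min(1,\int|\Xi|)$, it follows that $\Gamma^2\le CL$. By Cauchy–Schwarz,
$$\mathbb E_1\Gamma\le\mathbb E_0\Gamma+C\chi\sqrt u+2n^{-3}.$$
Finally, $\mathbb E_0\Gamma=\mathbb E_0\int\Xi\,(f_1*\varphi_h)\le u+C\nu\sqrt u$. ∎

We may assume $\eta<1$. By Lemma A.2 with $u=n^{-\kappa-\eta}$, it suffices to find $F_1$ with
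$$d\ge n^{-\kappa-\eta/2},\qquad \chi^2+\nu^2\le Cd. \tag{6}$$
Fix a small $\delta>0$. If $\tilde h\ge\gamma-2\delta$, take $F_1=N(0,1+1/n)$. Then $d\ge1/(Cn)$, $\chi^2\le C/n$ and $\nu\le C/n$. Since $\kappa$ is continuous, (6) holds when $\delta$ is small.

Now let $\tilde h<\gamma-2\delta$, and use Appendix A.1 with $\bar\gamma=\gamma-\delta$.

*Step 1: The perturbation.* Let $k$ be even. Integrating by parts twice and using (4),
$$\int_{-z}^z\mathsf h_k(C_2w)e^{-C_3w^2}dw=\frac{2e^{-C_3z^2}\mathsf h_{k+1}(C_2z)}{C_2\sqrt{k+1}}+O(k^{-5/4}).$$
By (4) again, this has absolute value at least $k^{-3/4}/C$ when $k$ is large and $|\sin(C_2z\sqrt k)|\ge1/2$. Increasing $k$ by $O(\sqrt k)$ achieves this condition. We can therefore choose such a $k\asymp\log n$ with $m^{k(1-\theta/2)}=n^{-1-\delta+o(1)}$. Then
$$\rho:=m^{\theta k/2}=n^{-(1+\delta)\kappa(\bar\gamma,\tilde h)+o(1)},\qquad nm^k=\rho\,n^{-\delta+o(1)}.$$

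Set $\lambda=(\log n)^{-2}$, $v=\pm(v_k-\mathbb Ev_k(Z))/2$ and $f_1=(1+\lambda v)\varphi$. By Lemma A.1, $|\mathbb Ev_k(Z)|\le m^{k/2}=\rho^{1/\theta}$, which is smaller than $\rho$ by a power of $n$. Hence $\nu\le\rho$, and for one choice of sign
$$\int_{-z}^zf_1*\varphi_h\le1-\alpha-\rho\,n^{-o(1)}. \tag{7}$$

*Step 2: The coverage deficit.* Let $V(R)=\mathbb E[v(\varepsilon)\mid R]$, with $\varepsilon$ standard normal. For $|u|\le1$,
$$|\mathbb E\,v(\varepsilon)\cos u\varepsilon|=e^{\ell u^2/2}\,|\mathbb E\,V(R)(\cos uR-1)|\le Cm^{k/2}u^2.$$
Comparing products factor by factor gives $|\mathbb E_1e^{it\zeta}-e^{-ht^2/2}|\le Cm^{k/2}t^2$ for $|t|\le\log n$.

Since $f_1\ge\varphi/2$, the characteristic function of $F_1$ is at most $(1+e^{-u^2/2})/2$ in modulus. So $\mathbb E_1e^{it\zeta}$ is negligible uniformly over $|t|\ge\log n$. By Esseen's smoothing inequality with cutoff $n^3$, the law of $\zeta$ is within $C(m^{k/2}\log^2n+n^{-3})$ of $N(0,h)$ in Kolmogorov distance. With (7), this gives $d\ge\rho\,n^{-o(1)}$.

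*Step 3: The information.* The pair $(e,\zeta)$ is equivalent to $\mathbf P\varepsilon$, where $\mathbf P=\mathbf I-\mathbf H+aa^\top/h$ is an orthogonal projection. Noise with law $F_1$ can be generated in two stages. Put each index in a set $S$ independently with probability $\lambda$. Then draw $\varepsilon_i$ from $(1+v)\varphi$ if $i\in S$, and from $\varphi$ otherwise.

We use the following consequence of Theorem 3.1 of Chrétien and Darses (2012). Suppose $n\times n$ correlation matrices have bounded norm and off-diagonal entries $o(1/\log n)$. Then, for any fixed $r>0$, a uniformly random principal submatrix of size $o(n/\log n)$ is within $r$ of the identity in operator norm, outside a negligible event.

Apply this, conditionally on $|S|\le2\lambda n$, to the correlation matrix of $\mathbf P$. Since $P_{ii}\le1-\gamma+o(1)$, we obtain $\mathbf P_{SS}\preceq(1-\bar\gamma)\mathbf I$ outside a negligible event.

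Fix such an $S$. Under Gaussian noise, the conditional covariance of $\varepsilon_S$ given $\mathbf P\varepsilon$ is $\mathbf I-\mathbf P_{SS}\succeq\bar\gamma\mathbf I$. We can thus write $\varepsilon_S=\xi+\sqrt{\bar\gamma}\,Z_S$, where $Z_S$ is standard normal and independent of $(\xi,\mathbf P\varepsilon)$, and $\xi\sim N(0,(1-\bar\gamma)\mathbf I)$. Given $S$, the likelihood ratio of $\mathbf P\varepsilon$ is
$$\mathbb E_0\Big[\prod_{i\in S}(1+v(\varepsilon_i))\,\Big|\,\mathbf P\varepsilon\Big]=\mathbb E_0\Big[\prod_{i\in S}(1+v*\varphi_{\bar\gamma}(\xi_i))\,\Big|\,\mathbf P\varepsilon\Big].$$
The variables $v*\varphi_{\bar\gamma}(\xi_i)$ are independent copies of $V(R)$, which has mean zero. By Jensen's inequality and Lemma A.1, the second moment of the likelihood ratio is at most $(1+m^k)^n$.

Mixing over such sets $S$, by convexity, gives $\chi^2\le2nm^k=\rho\,n^{-\delta+o(1)}$. This proves (6) for small $\delta$. ∎

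### A.3 The Brackets

From here on $\bar\gamma=\max(\gamma,\tilde h)+\delta$, as in Section 2, and $\rho=n^{-(1-\delta)\kappa(\bar\gamma,\tilde h)}$.

**Lemma A.3 (One-sided approximation).** *Let $b$ lie in a compact subset of $(0,\infty)$. For each $d\ge1$ there is a polynomial $P_d$ of degree less than $2d$ such that $(-1)^d\{e^{-bt^2/2}-P_d(t)\}\ge0$ for all $t$, and*
$$\mathbb E\,|e^{-bZ^2/2}-P_d(Z)|\le Cd\,\big(b/(b+2)\big)^d.$$

*Proof.* Let $t_1,\dots,t_d$ be the zeros of $\mathrm{He}_d$. Interpolate $y\mapsto e^{-by/2}$ at $t_1^2,\dots,t_d^2$, counted with multiplicity, and substitute $y=t^2$. The remainder is a positive multiple of
$$(-1)^d\prod_j(t^2-t_j^2)=(-1)^d\,\mathrm{He}_d(t)^2.$$
This proves the sign claim.

Let $\mathcal G$ be the Gauss quadrature rule for $\varphi$ with nodes $t_j$. It is exact in degree less than $2d$, so the error to be bounded equals $|\mathbb Ee^{-bZ^2/2}-\mathcal Ge^{-bt^2/2}|$. The Hermite generating function gives
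$$e^{-bt^2/2}=\sum_j\alpha_j\mathsf h_{2j}(\sqrt2\,t),\qquad |\alpha_j|\le\big(b/(b+2)\big)^j .$$
Terms with $j<d$ are integrated exactly.

For $j\ge d$, Cauchy–Schwarz with weight $1+t^2$ gives $\mathbb E|\mathsf h_{2j}(\sqrt2Z)|\le C\sqrt j$. The nodes satisfy $t_j^2\le4d$, and Gauss quadrature never overestimates an even moment. Hence
$$\mathcal G|\mathsf h_{2j}(\sqrt2\,t)|\le\mathcal Ge^{t^2/2}\le e^2\,\mathcal Ge^{(1-1/d)t^2/2}\le e^2\sqrt d .$$
Summing over $j\ge d$ finishes the proof. ∎

**Lemma A.4 (Brackets).** *There are functions $\psi_w^\pm$ that satisfy (2) and, uniformly over $|w|\le z$ and for each fixed $j\ge0$,*
$$\int\psi_w^\pm\varphi_{1+\ell}-g(w)\prec\rho,\qquad \int(\psi_w^\pm)^2\varphi_{1+\ell}\prec n\rho,\qquad \|(\psi_w^\pm)^{(j)}\|_\infty\prec n^{1-\delta}.$$

*Proof.* Choose an even $N$ with $m^{-N(2-\theta)}\asymp n^{1-\delta}$. Then $N\asymp\log n$ and $m^{\theta N}\asymp\rho$. Completing the square,
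$$\varphi_h(w-x)=C_w\,e^{-(c-1)x^2/2}\,e^{-(1/\tilde h-c)(x-x_w)^2/2},$$
with $C_w$ and $x_w$ bounded. Put $c'=c(1-N^{-1/2})$ and $b=(1/\tilde h-c)/c'$. Then
$$\frac b{b+2}=m^\theta\big(1+O(N^{-1/2})\big),\qquad e^{-cx^2/2}\le e^{C\sqrt N}e^{-c'(x-x_w)^2/2}.$$
Define $u_0=0$ and $u_d(x)=C_we^{-(c-1)x^2/2}P_d(\sqrt{c'}(x-x_w))$. By Lemma A.3, $u_N\le\varphi_h(w-\cdot)\le u_{N+1}$, and
$$\int|\varphi_h(w-x)-u_d(x)|\,\varphi(x)\,dx\prec m^{\theta d}\qquad(0\le d\le N+1). \tag{8}$$

For $d\in\{N,N+1\}$, expand $e^{-x^2/2}u_d=\sum_{k<2d}\lambda_kv_k$. The function $v_k$ is bounded by $1$ and is orthogonal to $e^{-x^2/2}u_{\lfloor k/2\rfloor}$. So (8) gives
$$|\lambda_k|\le C\int|u_d-u_{\lfloor k/2\rfloor}|\,\varphi\prec m^{\theta k/2}.$$
Let $\psi_w^-$ (for $d=N$) and $\psi_w^+$ (for $d=N+1$) be
$$(1+1/c)^{1/2}\sum_{k<2d}\lambda_km^{-k}V_k .$$
By Lemma A.1 the convolution of this function with $\varphi_\ell$ is $u_d$. This proves (2) and the first bound. By the same lemma, its norm in $L^2(\varphi_{1+\ell})$ is $\prec m^{(\theta-1)N}\prec\sqrt{n\rho}$. Since $\|V_k^{(j)}\|_\infty\le C_j$, its derivatives are $\prec m^{(\theta-2)N}\asymp n^{1-\delta}$. ∎

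### A.4 A Second-Order Expansion of Coverage

Call $F$ *regular* if it has mean $0$, variance $1$ and support in $[-\log^4n,\log^4n]$. Call a smooth function $U$ *tame* if $|U^{(j)}(r)|\le C_jn^C(1+|r|)^C$ for all $j$, with $C$ independent of $j$. For $\varepsilon\sim F$, put
$$\bar U=\mathbb EU(\varepsilon+\sqrt\ell Z),\qquad \|U\|^2=\overline{U^2},\qquad \mu_3=\mathbb E\varepsilon^3 .$$
Let $f$ be the density of $W^*=\varepsilon+\sqrt hZ$, and let $G(q)=\int_{-q}^qf$. Each derivative of $f$ is bounded uniformly in $F$.

We need an interpolation bound. Comparing a smooth function $u$ with its Taylor polynomial on an interval of length $\lambda$ gives, on that interval and for $j<d$,
$$\|u^{(j)}\|_\infty\le C_d\big(\lambda^{-j-1/2}\|u\|_{L^2}+\lambda^{d-j}\|u^{(d)}\|_\infty\big).$$
Take $\lambda$ to be a small negative power of $n$, and $d$ large. If all derivatives of $u$ are $\prec n^C$, then on any interval $\mathcal J$ of length bounded below,
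$$\|u^{(j)}\|_{L^\infty(\mathcal J)}\prec\|u\|_{L^2(\mathcal J)}+n^{-1}. \tag{9}$$

**Lemma A.5 (Expansion).** *Let $F$ be regular, let $U$ be tame, and put $s^2=(1+\|U\|^2)/n$. Then:*

1. *$\mathbb E(\mathsf AU-\bar U)^2\prec s^2$.*
2. *$\mathbb E[\hat\sigma(z+\mathsf AU)]=z+\bar U+O_\prec(s^2+\mu_3^2)$.*
3. *The probability that $|W|>\hat\sigma(z+\mathsf AU)+\tau Z$ is at most*
$$1-G(z)-\{f(z)+f(-z)\}\bar U+O_\prec\big(s^2+\bar U^2+\tau^2+\mu_3^2+\{f'(z)+f'(-z)\}^2\big).$$

*Proof.* By Assumption 3.1, $a_j\prec n^{-1/2}$, $b_{ij}\prec n^{-1/2}$ and $1/|I|\prec1/n$. The matrix $(b_{ij})_{i\ne j}$ has bounded operator norm. Hence $\hat\sigma^2=\varepsilon^\top\mathbf Q\varepsilon$ with $\mathbf Q\succeq0$, $\operatorname{tr}\mathbf Q=1$ and $\|\mathbf Q\|\prec1/n$. By the Hoeffding and Hanson–Wright inequalities, outside a negligible event
$$r_{\max}\le\log^5n,\qquad \hat\sigma-1\prec n^{-1/2},\qquad \max_j|(\mathbf Q\varepsilon)_j|\prec n^{-1}. \tag{10}$$

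We make two modifications. First, let $U_i$ be $U*\varphi_{\ell-\ell_i}$ times a smooth cutoff that equals $1$ on $[-\log^6n,\log^6n]$ and vanishes outside twice that interval. Second, replace $\hat\sigma$ by a fixed smooth function of $\varepsilon^\top\mathbf Q\varepsilon$ that equals the square root near $1$, takes values in $[1/2,2]$ and has bounded derivatives. Neither change has any effect on the event (10). Moreover $|\mathsf AU|\le n^C$ always, because $|r_i|\le C\sqrt n\,\hat\sigma$ for $i\in I$. So both changes have negligible effect on the three claims.

Put $T=|I|^{-1}\sum_{i\in I}U_i(r_i)$ and $\Delta=\hat\sigma(z+\mathsf AU)-z$.

*Step 1: Envelopes.* Let $U_i^\#(r)=1+\max_{j\le5}\sup_{|t|\le1}|U_i^{(j)}(r+t)|$. By (9),
$$U_i^\#(r)^2\prec1+\int_{r-1}^{r+1}U_i^2.$$
Let $\xi=\sum_{j\ne i}b_{ij}\varepsilon_j'$, where each $\varepsilon_j'$ is either $\varepsilon_j$, an independent standard normal, or zero. Bernstein's inequality gives $\mathbb P(|\xi|\ge t)\le4e^{-t^2/2\ell_i}$ for $t\le\log n$. Therefore
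$$\mathbb P(\xi\in[k,k+1])\prec\min_{|t-k|\le2}\varphi_{\ell_i}(t)\qquad\text{for }|k|\le(\log n)^{2/3},$$
and larger values of $|\xi|$ have negligible probability. Sum over integers $k$. By Jensen's inequality $\mathbb EU_i(\varepsilon_i+\sqrt{\ell_i}Z)^2\le\|U\|^2$, so we obtain
$$\mathbb E\,U_i^\#(\varepsilon_i+\xi)^2\prec ns^2. \tag{11}$$

Steps 2 and 3 use only this bound, for derivatives up to order four. They therefore apply also to the functions $rU_i'(r)$, and to $U_i(r)+\lambda\{r^2/(1+\ell_i)-1\}$ when $\lambda\prec\sqrt n\,s$.

*Step 2: Correlation with the prediction error.* Let $\Psi$ and its first four derivatives be bounded by $L$. We claim that
$$\mathbb E[\Psi(W)T]=\bar U\,\mathbb E\Psi(W^*)+O_\prec\big(s\,|\mathbb E\Psi'(W^*)|+Ls(|\mu_3|+n^{-1/2})\big). \tag{12}$$
Fix $i$. In $\mathbb E[\Psi(W)U_i(r_i)]$, replace the $\varepsilon_j$ with $j\ne0,i$ by standard normals, one at a time. By a fourth-order Taylor expansion and (11), each replacement costs $O_\prec(L\sqrt n\,s\,(|\mu_3|n^{-3/2}+n^{-2}))$.

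After all replacements, $r_i=\varepsilon_i+\xi$ with $\xi\sim N(0,\ell_i)$. By (1),
$$W=\varepsilon_0-\zeta'-a_i(\varepsilon_i-\xi/\ell_i),$$
where $\zeta'$ is a centered normal variable, independent of the others, with variance $h-O(a_i^2)$. Expanding $\Psi$ to second order, the expectation equals
$$\bar U\,\mathbb E\Psi(W^*)-a_i\,\mathbb E\Psi'(W^*)\,\mathbb E[(\varepsilon_i-\xi/\ell_i)U_i(r_i)]+O_\prec(La_i^2\sqrt n\,s).$$
The last expectation is $\prec\sqrt n\,s$ by (11). Averaging over $i$ proves (12).

*Step 3: Influence.* Let $\varepsilon^{(j)}$ be the training noise with coordinate $j$ resampled, and put
$$\operatorname{Inf}(T)=\sum_j\mathbb E\{T(\varepsilon^{(j)})-T(\varepsilon)\}^2.$$
The change in the summand $i=j$ has second moment $\prec s^2/n$. The change in the other summands is
$$\prec n^{-1}\Big|\sum_{i\in I\setminus\{j\}}b_{ij}U_i'(r_i)\Big|+n^{-2}\sum_{i\in I}U_i^\#(r_i).$$
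Since $(b_{ij})$ has bounded norm, the squares of these bounds sum over $j$ to $O_\prec(n^{-2}\sum_iU_i^\#(r_i)^2)$. So $\operatorname{Inf}(T)\prec s^2$. The Efron–Stein inequality and (12) with $\Psi=1$ now give $\mathbb E(T-\bar U)^2\prec s^2$.

*Step 4: Studentization.* Let $T^\#=|I|^{-1}\sum_iU_i^\#(r_i)$, so that $\mathbb E(T^\#)^2\prec ns^2$. On (10), the first two derivatives of $\mathsf AU$ and $\Delta$ with respect to $\hat\sigma$ are $\prec T^\#$. This proves part 1, and shows that $\mathbb E\Delta^2\prec s^2+\bar U^2$.

To bound $\operatorname{Inf}(\Delta)$, first change the residuals with $\hat\sigma$ held fixed. The pointwise bounds of Step 3 apply to this change. Then change $\hat\sigma$, which moves by $O_\prec(1/n)$ according to (10). This gives $\operatorname{Inf}(\Delta)\prec s^2$.

The derivative of $\Delta$ at $\hat\sigma=1$ is $z+T-|I|^{-1}\sum_ir_iU_i'(r_i)$. Write its mean as $2\lambda$. Then $\lambda\prec\sqrt n\,s$, and its variance is $\prec s^2$ by Step 3. Since $s\ge n^{-1/2}$, Taylor's formula gives
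$$\mathbb E\,\big|\Delta-T-\lambda(\varepsilon^\top\mathbf Q\varepsilon-1)\big|\prec s^2 .$$
Apply (12) to the functions $U_i(r)+\lambda\{r^2/(1+\ell_i)-1\}$, whose added term has mean zero at $r=\varepsilon+\sqrt{\ell_i}Z$. We obtain
$$\mathbb E[\Psi(W)\Delta]=\bar U\,\mathbb E\Psi(W^*)+O_\prec\big(s\,|\mathbb E\Psi'(W^*)|+L(s^2+\mu_3^2)\big). \tag{13}$$
Taking $\Psi=1$ proves part 2.

*Step 5: Low degree.* Fix a small $\eta>0$, and let $\Delta=\sum_A\Delta_A$ be the Hoeffding decomposition. We show that the terms with $|A|>n^\eta$ have negligible total $L^2$ norm.

On the cube $[-\log^4n,\log^4n]^n$, the first and second partial derivatives of $\varepsilon^\top\mathbf Q\varepsilon$ are $\prec n^{-1/2}$ and $\prec n^{-1}$ respectively. Also $\partial_jr_i\prec n^{-1/2}$ unless $j=i$. By the chain rule, a mixed derivative of $\Delta$ in $d$ distinct coordinates is $\prec n^{C-d/2}$, with $C$ independent of $d$. Writing $\mathbb E_j$ for integration over $\varepsilon_j$,
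$$\sum_A\binom{|A|}d\,\mathbb E\Delta_A^2=\sum_{|B|=d}\mathbb E\Big(\prod_{j\in B}(1-\mathbb E_j)\Delta\Big)^2\prec n^{2C}.$$
Since $d$ is arbitrary, the claim follows.

*Step 6: Fourier inversion.* We have
$$\mathbb P(W\le z+\tau Z+\Delta)-\mathbb P(W\le z+\tau Z)=\frac1{2\pi}\int e^{-\tau^2t^2/2}\,\mathbb E\Big[e^{it(W-z)}\,\frac{1-e^{-it\Delta}}{it}\Big]dt .$$
The range $|t|\ge n^{1/2-\delta/2}$ is negligible. The range $|t|\le n^\eta$ contributes $\mathbb E[\Psi_+(W)\Delta]+O(n^{2\eta}\mathbb E\Delta^2)$, where
$$\Psi_+(w)=\frac1{2\pi}\int_{|t|\le n^\eta}e^{it(w-z)-\tau^2t^2/2}\,dt.$$

Now let $t$ lie in the middle range. There $|\mathbb Ee^{ita_j\varepsilon_j}|^2\le1-t^2a_j^2/2$, so $\mathbb Ee^{itW}$ is negligible. It remains to bound $\mathbb Ee^{it(W-\Delta)}$.

Since $t^2a_j^2\le1$, we can form at least $t^2n^{-2\eta}/2$ disjoint blocks $S$ with $t^2\sum_{j\in S}a_j^2\ge hn^{2\eta}/2$. Choose the block of least influence on $\Delta$, and let $\Delta_0$ be the average of $\Delta$ over $\varepsilon_S$. By Efron–Stein, $t^2\,\mathbb E(\Delta-\Delta_0)^2\le2n^{2\eta}\operatorname{Inf}(\Delta)$. Therefore
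$$\mathbb Ee^{it(W-\Delta)}=\mathbb E\big[e^{itW}\cdot e^{-it\Delta_0}\{1-it(\Delta-\Delta_0)\}\big]+O_\prec(n^{2\eta}s^2).$$

The expectation on the right is negligible. Indeed, by Step 5 its second factor has degree at most $n^\eta$ in $\varepsilon_S$, up to a negligible $L^2$ error, and it is polynomially bounded. The first factor is a product over coordinates. The squared norm of its part of degree at most $n^\eta$ in $\varepsilon_S$ is $\mathbb P(\sum_{j\in S}B_j\le n^\eta)$, for independent Bernoulli variables $B_j$ with means $1-|\mathbb Ee^{ita_j\varepsilon_j}|^2$. These means sum to at least $hn^{2\eta}/4$, so the probability is negligible.

Integrating against $dt/|t|$, the middle range contributes $O_\prec(n^{2\eta}s^2)$.

*Step 7: Conclusion.* For $|t|\le n^\eta$, Taylor expansion gives $|\mathbb Ee^{itW}-\mathbb Ee^{itW^*}|\prec|t|^3|\mu_3|n^{-1/2}+t^4/n$. Larger $t$ are negligible as in Step 6. Hence
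$$\mathbb P(W>z+\tau Z)=\mathbb P(W^*>z)+O_\prec\big(n^{4\eta}(\tau^2+\mu_3^2)\big).$$
Everything above holds also for $-W$. Add the bounds for the two tails, and apply (13) to $\Psi(w)=\Psi_+(w)+\Psi_+(-w)$. For this function $L\le Cn^{5\eta}$, and
$$\mathbb E\Psi(W^*)=f(z)+f(-z)+O(\tau^2),\qquad \mathbb E\Psi'(W^*)=-f'(z)-f'(-z)+O(\tau^2).$$
Since $\eta$ is arbitrary, part 3 follows. ∎

### A.5 Proof of Theorem 3.4

**Part 1, regular noise.** We first show that for large $n$ and every regular $F$,
$$\mathbb P\big(|W|>\hat\sigma\min(q_1,q_2)\big)\le\alpha-\tau^2. \tag{14}$$

Define $q^*$ by $G(q^*)=1-\alpha+1/\log n$. By Chebyshev's inequality, $q^*\le C$. On the grid of Algorithm 1, $\|K_q\|_\infty\prec1$, and Fourier inversion gives $\bar K_q=G(q)+o(1/\log n)$. By Lemma A.5(1) and a union bound, except with probability $O_\prec(1/n)$,
$$\max_q|\mathsf AK_q-G(q)|\le1/\log n,\qquad\text{and hence}\qquad q_2\ge q^*. \tag{15}$$

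Let $D_1=\int\bar J_t^2\,dt$, $D_2=n^{-1}\int\|J_t\|^2dt$ and $D=D_1+D_2$. By Lemma A.4, $\|J_t^2\|\prec n^{1-\delta}\|J_t\|$ for the brackets. The same bound holds for $r^3$ by regularity. So the function $J_\circ=n^{-1}\int J_t^2\,dt$ satisfies
$$\bar J_\circ=D_2,\qquad \|J_\circ\|^2\prec n^{1-2\delta}D_2. \tag{16}$$

*Case 1: $D>n^{-\delta/2}$.* If $D_2\ge n^{-3\delta/4}$, then Lemma A.5(1) and (16) show that $\mathsf AJ_\circ\ge D_2/2$ except with probability $O_\prec(n^{-\delta})$.

Otherwise $D_1\ge n^{-\delta/2}/2$, while $\mathbb E\int(\mathsf AJ_t-\bar J_t)^2dt\prec n^{-3\delta/4}$. By Markov's inequality, $\int(\mathsf AJ_t)^2dt\ge D_1/4$ except with probability $O_\prec(n^{-\delta/4})$.

In both situations $n^\delta\hat D\ge n^{\delta/4}/2$. Since $|\mathsf AJ_*|\le C\hat D^{1/2}$, we get $q_1\ge q^*$ whenever $|\tau Z|\le1$. Now use (10), (15) and the Berry–Esseen theorem for $\sum_ja_j\varepsilon_j$. The probability in (14) is at most $\alpha-1/\log n+O(n^{-\delta/5})$, which suffices.

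*Case 2: $D\le n^{-\delta/2}$.* Put $D_*=D+\tau^2$. By (2),
$$\overline{\psi_w^-}\le f(w)\le\overline{\psi_w^+}\qquad(|w|\le z).$$
This has two consequences:
$$1-G(z)\le\alpha+2g(z)\bar J_*,\qquad \int_{-z}^z(f-g)^2\le D. \tag{17}$$
By (9), $f-g$ and $f'-g'$ are $\prec D_*^{1/2}$ on $[-z,z]$. Since $g$ is even, $f'(z)+f'(-z)\prec D_*^{1/2}$. Also $\mu_3^2\le D$, because $r^3$ belongs to the family $\{J_t\}$.

Let $\Lambda=n^{\delta/4}$, so that $\Lambda^2D_*\le2$. Define the tame function
$$U=J_*+\Lambda\Big(\tau^2+J_\circ+\int(2\bar J_tJ_t-\bar J_t^2)\,dt\Big).$$
It depends on $F$ and is used only in the analysis. The inequality $(\mathsf AJ_t)^2\ge2\bar J_t\,\mathsf AJ_t-\bar J_t^2$ gives, when $\hat\sigma>0$,
$$q_1\ge q_0:=z+\tau Z+\mathsf AU+\tau^2 .$$
We have $\bar U=\bar J_*+\Lambda D_*$, so $\bar U^2\le CD_*$. By Cauchy–Schwarz and (16), $\|U\|^2\prec nD_*$. Thus $s^2\prec D_*$ in Lemma A.5.

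By (17), $q^*\ge z+1/(C\log n)$. Markov's inequality and (15) then give $\mathbb P(q_2<q_0)\prec D_*$. By (10), $\hat\sigma q_0\ge\hat\sigma(z+\mathsf AU)+\tau Z$ outside a negligible event. Lemma A.5(3) and (17) now bound the probability in (14) by
$$\alpha+2g(z)\bar J_*-2g(z)\bar U+O_\prec(D_*)=\alpha-2g(z)\Lambda D_*+O_\prec(D_*).$$
This is at most $\alpha-\tau^2$ for large $n$, which proves (14).

**Part 1, arbitrary noise.** Coverage is unchanged by shifting or rescaling the noise, so let $F$ have median zero. Put $\pi_n=\log n/n$ and $K=\log^3n$. Choose $M$ with $\mathbb P(|\varepsilon|>M)\le\pi_n\le\mathbb P(|\varepsilon|\ge M)$. Define
$$\varsigma^2=\mathbb E\min(\varepsilon^2,M^2),\qquad M_*=\max_{1\le i\le n}|\varepsilon_i|,\qquad \bar s^2=\frac1n\sum_{i=1}^n\varepsilon_i^2,\qquad \mathcal O=\{M_*>K\varsigma\}.$$

We claim that, conditionally on $\mathcal O$, the interval covers with probability $1-o(1)$, uniformly in $F$.

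Condition on the first index with $|\varepsilon_i|>K\varsigma$. The other $|\varepsilon_j|$ are then stochastically no larger than under $F$. Splitting the sum according to whether $|\varepsilon_j|\le M$ gives
$$\mathbb E[\bar s^2/M_*^2\mid\mathcal O]\le K^{-2}+\pi_n+1/n\le2K^{-2}.$$
Given the multiset of training noise values, their arrangement is uniform. So for any fixed vector $u$, the conditional mean of $(\sum_ju_j\varepsilon_j)^2$ is at most $\{2\|u\|^2+(\sum_ju_j)^2\}\bar s^2$. Apply this, using (1), to $\sum_ja_j\varepsilon_j$ and to each $r_i$. Apply it also to $r_{j_*}-\varepsilon_{j_*}$, after conditioning on the position $j_*$ of a value of largest modulus (with ties broken at random).

It follows that $(\sum_ja_j\varepsilon_j)^2$, $\hat\sigma^2$ and $(r_{j_*}-\varepsilon_{j_*})^2$, each divided by $M_*^2$, have mean $O(K^{-2})$ given $\mathcal O$. Moreover $\mathbb P(|\varepsilon_0|>K\varsigma/4)\le\pi_n+16K^{-2}$. Hence, with conditional probability $1-o(1)$,
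$$r_{\max}\ge M_*/2>\hat\sigma\log^2n\qquad\text{and}\qquad|W|\le M_*/2 .$$
Step 4 of the algorithm then ensures coverage, which proves the claim.

If $M>K\varsigma$, then $\mathbb P(\mathcal O^c)\le(1-\pi_n)^n\le1/n$, and we are done.

Suppose $M\le K\varsigma$, and let $F'$ be $F$ conditioned on $[-K\varsigma,K\varsigma]$. Given $\mathcal O^c$, the training noise is i.i.d. $F'$, and the law of $\varepsilon_0$ is within $\pi_n$ of $F'$ in total variation. If $\varsigma=0$, then $F'$ is a point mass and the conditional miscoverage is at most $\pi_n$.

If $\varsigma>0$, then $F'$ has second moment at least $\varsigma^2-\pi_nM^2\ge\varsigma^2/2$. It gives mass at least $1/3$ to each of $(-\infty,0]$ and $[0,\infty)$, so its variance is at least $\varsigma^2/8$. Thus $F'$ is regular after standardization. By (14), the miscoverage given $\mathcal O^c$ is at most $\alpha-\tau^2+\pi_n\le\alpha$. This proves part 1.

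**Part 2.** By equivariance, take standard normal noise. Conditioning on $\max_i|\varepsilon_i|\le\log n$ changes $\mathbb E\hat q$ negligibly. After standardization the conditioned law is regular, symmetric, and at negligible total variation distance from $N(0,1)$. So $\mu_3=0$, and Lemma A.4 gives $\bar J_t\prec\rho$ and $\|J_t\|^2\prec n\rho$. By Lemma A.5(1) and (2),
$$\mathbb E[\hat\sigma\hat D]\prec\rho,\qquad \mathbb E[\hat\sigma(z+\mathsf AJ_*)]=z+O_\prec(\rho).$$

Since $|\mathsf AJ_*|\le C\hat D^{1/2}$, we have $q_1\ge z+\tau Z-Cn^{-\delta}$. So the negative part of $\hat\sigma q_1$ has negligible mean. By Gaussian tail bounds, so does $r_{\max}\mathbf 1(r_{\max}>\hat\sigma\log^2n)$. Therefore
$$\mathcal E(\mathcal C)\le n^{\delta+o(1)}(\rho+\tau^2).$$
As $\delta\to0$, $\kappa(\bar\gamma,\tilde h)\to\kappa(\gamma,\tilde h)$ uniformly. This proves part 2.

**Part 3.** Rescale so that $F$ has unit variance. The $r_i$ are uniformly sub-exponential, so $r_{\max}=O_P(\log n)$. With probability tending to one, all $|\varepsilon_i|\le\log^2n$. Conditioned on this event and standardized, the noise law is regular and converges to $F$.

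By (10), $\hat\sigma\to1$ in probability, so the indicator in Step 4 of the algorithm vanishes with probability tending to one. The distribution function of $|\varepsilon+\sqrt hZ|$ is continuous and strictly increasing. Hence (15) gives $q_2=q_F(h)+o_P(1)$, and $\hat q\le\hat\sigma q_2$ with probability tending to one. ∎

### A.6 Proof of Proposition 3.5

The quantities $\mathbf H$ and $a$ do not depend on $\Sigma$, so take $\Sigma=\mathbf I$. Condition on the $\lambda_i$. Let $\mathbf G_0=\mathbf X^\top\mathbf X$ and $\mathbf G_i=\mathbf G_0-x_ix_i^\top$ for $i\ge1$. The bounds below hold outside negligible events, and hence almost surely for large $n$.

Dividing row $i$ of $\mathbf X$ by $\lambda_i$ leaves a Gaussian matrix together with one fixed column of norm $\asymp\sqrt n$. By rotation invariance, its least singular value is comparable in law to that of an $n\times p$ Gaussian matrix. The same holds with one row deleted. So $\|\mathbf G_i^{-1}\|\le C/n$ for all $i\ge0$.

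For $j\ge1$ and $j\ne i$, we have $x_j^\top\mathbf G_i^{-1}x_j\le1$, and so $\|\mathbf G_i^{-1}x_j\|^2\le C/n$. This vector is independent of $x_i$. Hence $|x_i^\top\mathbf G_i^{-1}x_j|\le C\log n/\sqrt n$. Since $H_{ij}=(1-h_i)x_i^\top\mathbf G_i^{-1}x_j$ and $a_j=x_0^\top\mathbf G_0^{-1}x_j$, Assumption 3.1(b) follows.

The traces of $\mathbf G_i^{-1}$ and $\mathbf G_0^{-1}$ differ by $O(1/n)$. By the Hanson–Wright inequality, uniformly in $i$,
$$x_i^\top\mathbf G_i^{-1}x_i=\lambda_i^2\operatorname{tr}\mathbf G_0^{-1}+o(1).$$
The left side is $\ell_i$ for $i\ge1$ and $h$ for $i=0$. The identity $\sum_i\ell_i/(1+\ell_i)=p$ and the law of large numbers force $\operatorname{tr}\mathbf G_0^{-1}\to t$. This gives the stated limits and Assumption 3.1(a). Finally, (c) holds because every neighborhood of $\lambda_-$ contains a positive fraction of the $\lambda_i$. ∎
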